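# The Best H₁ Bound Achievable by ODE Boundary Controllers for Linear Hyperbolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks what is gained by raising the order of an ODE boundary controller for linear transport equations, when a bounded disturbance reaches the boundary and the measurement through a stable, strictly proper filter. Assuming that a stabilizing ODE controller exists, we give an exact variational formula for the least H₁-radius of the reachable set over linear time-invariant (LTI) ODE controllers of all orders. This value lies between $\max\{\gamma,\kappa\}$ and $(\gamma^2+\kappa^2)^{1/2}$, where $\gamma$ is the optimum over infinite-dimensional LTI controllers and $\kappa$ is the value of a static feedback problem. The floor $\kappa$ also binds time-invariant $C^1$ nonlinear ODE controllers with a stabilizing linearization. In every weaker norm H$_\theta$, $0\le\theta<1$, there is no gap: controllers of order $N$ match any given stabilizing LTI controller up to $O(N^{\theta-1})$. This rate cannot be improved in general. In a fully actuated $2\times2$ example, an infinite-dimensional controller rejects the disturbance exactly, whereas the best H₁ bound over ODE controllers is positive and is computed in closed form.

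**Keywords:** Boundary control, coupled ODE-PDE systems, input-to-state stability, performance limitations, controller order.

## 1. Introduction

Transport phenomena are commonly modeled by hyperbolic partial differential equations (PDEs) that are actuated and measured at the boundary (Bastin and Coron, 2016). The effect of persistent disturbances on such systems is usually quantified through input-to-state stability (ISS); see Mironchenko and Prieur (2020). Controllers described by ordinary differential equations (ODEs) are easier to implement than PDE controllers, and several works examine what they can achieve. Xia et al. (2023) characterized stabilizability by ODE controllers for a class of infinite-dimensional plants, and Rodriguez (1990) constructed finite-dimensional near-optimal H$_\infty$ designs. For rational scalar plants, Ohta et al. (1992) showed that rational controllers approach the L₁ cost of irrational ones. Glover et al. (1991) obtained optimal rates for the rational approximation of a given delay system. Hastir et al. (2025) solved the H$_\infty$ problem for hyperbolic systems with a common speed, using a controller that is itself a PDE. It is also known that the high-frequency behavior of a neutral system is governed by its difference part (Hale and Verduyn Lunel, 1993). This fact underlies the asymptotic transfer function of Gumussoy and Michiels (2011) and the filtered control laws studied by Michiels et al. (2026).

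Recently, Carvalho et al. (2026) derived linear matrix inequalities (LMIs) that bound the reachable set, in the H₁-norm, of transport equations with filtered boundary disturbances. In their design example the solver effectively disconnects the controller state and returns a static gain. This raises the question studied here: *how small can the H₁ bound be made by ODE controllers of unrestricted order, and do they eventually perform as well as PDE controllers?*

We determine this optimum and show that the answer to the second part is negative in general. A rapidly switching disturbance leaves the filter with small amplitude but with a derivative of order one. An ODE state does not react to it, while the H₁-norm detects it. The resulting floor depends only on the feedthrough gain (Theorem 1). Conversely, the feedthrough gain and the low-frequency response can be chosen independently, which leads to an exact formula (Theorem 3). Below H₁ the gap closes at the rate $N^{\theta-1}$ (Theorem 4). When no complex static gain comes close to both decoupling and stabilizing the plant, and the filter input matrix has full row rank, the bound itself is at least a constant times $N^{\theta-1}$ (Theorem 2). The lower bounds concern the true closed loop and do not depend on a choice of Lyapunov functional. To our knowledge, neither the optimum over all orders nor these rates were previously known for this class.

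Section 2 states the problems and Section 3 describes the closed-loop gain. Sections 4 and 5 contain the lower bounds and the controller construction, respectively. Section 6 treats two examples, and Section 7 concludes.

### Notation

The Euclidean and spectral norms are denoted by $|\cdot|$, the imaginary unit by $\mathrm i$, and $\mathbb C_\beta:=\{s:\operatorname{Re}s>\beta\}$. The set $\mathcal H$ consists of the matrix functions with $G(\bar s)=\overline{G(s)}$ that are analytic and bounded on $\mathbb C_{-\alpha}$ for some $\alpha>0$. We write $\|G\|_{\infty,\alpha}:=\sup_{\mathbb C_{-\alpha}}|G|$ and identify $G$ with the causal operator that it defines. If $f_k$ are the coefficients of $f$ in the orthonormal cosine basis of $L^2(0,1)$, then
$$\|f\|_\theta^2:=\sum_{k\ge0}(1+\pi^2k^2)^\theta|f_k|^2 .$$
Thus $\|\cdot\|_0$ is the L₂-norm, $\|f\|_1^2=\|f\|_0^2+\|f'\|_0^2$, and $\|f\|_\theta\le\|f\|_0^{1-\theta}\|f\|_1^\theta$ for $\theta\in[0,1]$. The letter $c$ denotes positive constants that may change between lines.

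## 2. Problem Formulation

We study the plant of Carvalho et al. (2026):
$$\partial_t\xi=-\Lambda\partial_z\xi,\qquad \xi(t,0)=H\xi(t,1)+B_uu+B_vv,\tag{1}$$
$$\dot v=Mv+B_ww,\qquad y=\xi(t,1)+D_vv .\tag{2}$$
Here $z\in[0,1]$, $\xi\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, $\Lambda=\operatorname{diag}(\lambda_l)>0$, $M$ is Hurwitz, and $|w(t)|\le1$. An *ODE controller of order $N$* is
$$u=K_1\eta+K_2y,\qquad \dot\eta=R\eta+Sy,\qquad \eta\in\mathbb R^N .\tag{3}$$
Its transfer function is $C(s)=K_2+K_1(sI-R)^{-1}S$, and $K_2$ is its *feedthrough*.

Let $\tau_l:=1/\lambda_l$ and $x(t):=\xi(t,0)$, so that $\xi_l(t,z)=x_l(t-\tau_lz)$. With $\Delta(s):=\operatorname{diag}(e^{-\tau_ls})$ and $W(s):=(sI-M)^{-1}B_w$, the plant becomes
$$x=H\Delta x+B_uu+B_vv,\qquad y=\Delta x+D_vv,\qquad v=Ww .\tag{4}$$
We call (3) *stabilizing* if
$$\Pi(s):=\det\begin{bmatrix}I-(H+B_uK_2)\Delta(s)&-B_uK_1\\-S\Delta(s)&sI-R\end{bmatrix}\tag{5}$$
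has no zero in some $\mathbb C_{-\beta}$, $\beta>0$. This is the usual spectral test for exponential stability of neutral systems (Hale and Verduyn Lunel, 1993, Ch. 9). It is necessary for exponential H₁-ISS, since every zero of $\Pi$ yields a smooth exponential solution.

For a possibly complex matrix $K$, put
$$\chi_K(s):=\det\big(I-(H+B_uK)\Delta(s)\big).$$
Let $\mathcal K$ be the set of real stabilizing static gains, that is, those for which $\chi_K$ has no zero in some $\mathbb C_{-\beta}$, $\beta>0$. Throughout we assume:

**A1** $\mathcal K\neq\emptyset$.

By Lemma 2 below, A1 holds whenever some stabilizing ODE controller exists.

The benchmark is the class $\mathcal C$ of all exponentially stabilizing LTI controllers. It consists of the real transfer functions $C$, analytic and bounded on some right half-plane, for which the closed-loop maps to $(x,u)$ from signals added to the first two equations of (4) belong to $\mathcal H$. For $C\in\mathcal C$, the map from $v$ to $x$ is
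$$T_C=\big(I-(H+B_uC)\Delta\big)^{-1}(B_v+B_uCD_v).$$

**Definition 1.** For $\theta\in[0,1]$, let $\gamma_\theta(C)$ be the supremum of $\|\xi(t,\cdot)\|_\theta$ over all $t\ge0$ and $|w|\le1$, starting from rest. Its infimum over stabilizing ODE controllers of order at most $N$ is $\gamma_\theta^N$. Moreover,
$$\gamma_\theta^{\rm ode}:=\inf_N\gamma_\theta^N,\qquad \gamma_\theta^{\rm lti}:=\inf_{C\in\mathcal C}\gamma_\theta(C).$$

**Remark 1.** The quantity $\gamma_\theta(C)$ is the radius of the reachable set of the PDE state. We leave $v$ and $\eta$ out of the norm because $v$ does not depend on the controller and $\eta$ can be rescaled at will.

We address two problems.

- **P1** Determine $\gamma_1^{\rm ode}$ and compare it with $\gamma_1^{\rm lti}$.
- **P2** For $\theta<1$, determine the limit of $\gamma_\theta^N$ as $N\to\infty$ and the rate at which a given performance can be approached.

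## 3. H₁-Gain Characterization

We shift the observation time to $0$. Let $\mathcal W$ be the set of measurable $w$ on $(-\infty,0]$ with $|w|\le1$. For a signal $f$ with $2n$ components, set
$$\|f\|_\Lambda^2:=\sum_{l=1}^n\lambda_l\int_{-\tau_l}^0\big(f_l^2+f_{n+l}^2\big)\,dt ,$$
and let $\langle\cdot,\cdot\rangle_\Lambda$ be the associated bilinear form. For $G\in\mathcal H$, Plancherel's theorem gives
$$\int_{-\infty}^0e^{2\alpha t}|Gw|^2dt\le\|G\|_{\infty,\alpha}^2\int_{-\infty}^0e^{2\alpha t}|w|^2dt .\tag{6}$$
In particular, $\|Gw\|_\Lambda\le c\|G\|_{\infty,\alpha}$ on $\mathcal W$, and compactly supported disturbances suffice when taking suprema. Define, for $C\in\mathcal C$ and $K\in\mathcal K$,
$$G_C:=\begin{bmatrix}T_CW\\ \Lambda^{-1}sT_CW\end{bmatrix},\qquad A_K:=\begin{bmatrix}0\\ \Lambda^{-1}T_KB_w\end{bmatrix}.$$
Since $\partial_z\xi_l(t,z)=-\tau_l\dot x_l(t-\tau_lz)$, we have $\gamma_1(C)=\sup_{w\in\mathcal W}\|G_Cw\|_\Lambda$.

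**Definition 2.** The *high-frequency gain* of $K\in\mathcal K$ and the *floor* of the plant are
$$\kappa(K):=\sup_{w\in\mathcal W}\|A_Kw\|_\Lambda,\qquad \kappa^*:=\inf_{K\in\mathcal K}\kappa(K).$$
For $C\in\mathcal C$ and $K\in\mathcal K$, let
$$\Gamma(C,K)^2:=\sup_{\mathbf w}\Big\{\|G_C\bar w\|_\Lambda^2+\mathbb E\,\|A_K(\mathbf w-\bar w)\|_\Lambda^2\Big\},\tag{7}$$
where $\mathbf w$ ranges over random disturbances with finitely many values in $\mathcal W$, and $\bar w:=\mathbb E\mathbf w$.

Thus $C$ acts on the mean of the disturbance and $K$ on its fluctuation. The first two lemmas collect standard facts in the form that we need.

**Lemma 1.** *Let $\chi(s)=1+\sum_ja_je^{-\sigma_js}$ be a finite sum with $a_j\in\mathbb C$ and $\sigma_j>0$. If $\chi$ has no zero in $\mathbb C_\beta$, then $\inf_{\mathbb C_{\beta'}}|\chi|>0$ for every $\beta'>\beta$. Moreover, for $K\in\mathcal K$, the function $\Phi_K:=(I-(H+B_uK)\Delta)^{-1}$ belongs to $\mathcal H$, and*
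$$\Phi_K(s)=\sum_{\sigma\in\mathbb N\tau_1+\dots+\mathbb N\tau_n}\Phi_\sigma e^{-\sigma s},\qquad\sum_\sigma|\Phi_\sigma|<\infty .$$

*Proof:* Suppose $\chi(\rho_k+\mathrm i\nu_k)\to0$ with $\rho_k\ge\beta'$. The $\rho_k$ are bounded. Along a subsequence, $\rho_k\to\rho$ and $\chi(\cdot+\mathrm i\nu_k)$ converges locally uniformly to a nonzero exponential sum that vanishes at $\rho$. Hurwitz's theorem then produces zeros of $\chi$ in $\mathbb C_\beta$, a contradiction. Hence $\Phi_K\in\mathcal H$.

The Neumann series gives the expansion for large $\operatorname{Re}s$. The coefficient $\Phi_\sigma$ is the mean value of $\Phi_K(s)e^{\sigma s}$ on a vertical line. Moving that line to the left gives $|\Phi_\sigma|\le ce^{-\alpha\sigma}$. The number of $\sigma\le t$ grows polynomially in $t$, so the coefficients are summable. ∎

**Lemma 2.** *If the ODE controller $C$ is stabilizing and has feedthrough $K$, then $K\in\mathcal K$, $C\in\mathcal C$, and $|G_C-A_K|\le c/|s+1|$ on some $\mathbb C_{-\alpha}$.*

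*Proof:* Let $\Pi$ have no zero in $\mathbb C_{-\beta}$. On this half-plane, $\Pi(s)/\det(sI-R)=\chi_K(s)+O(1/|s|)$. Dirichlet's theorem provides $\nu_k\to\infty$ with $\Delta(\mathrm i\nu_k)\to I$. If $\chi_K$ vanished at some $s_0\in\mathbb C_{-\beta}$, Hurwitz's theorem would give zeros of $\Pi$ near $s_0+\mathrm i\nu_k$. Thus $K\in\mathcal K$.

Take $\alpha>0$ small. By Lemma 1, the closed-loop maps of $C$ and $K$ differ by $O(1/|s|)$ on $\mathbb C_{-\alpha}$ for large $|s|$. They are bounded on the remaining bounded region because $\Pi\ne0$ on its closure. The identity $sW=B_w+MW$ completes the proof. ∎

Fix $K\in\mathcal K$ and write $u=Ky+u'$. Then
$$x=T_Kv+\Phi_KB_uu',\qquad y=Y_Kv+P_Ku',$$
where $P_K:=\Delta\Phi_KB_u$ and $Y_K:=\Delta T_K+D_v$ belong to $\mathcal H$. The Youla parametrization for the stable plant $P_K$ shows that $\mathcal C$ consists of the controllers $C=K+Q(I+P_KQ)^{-1}$ with $Q\in\mathcal H$, and that
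$$T_C=T_K+\Phi_KB_uQY_K .\tag{8}$$

The next lemma is the chattering construction of Young (1969), with the switching synchronized to the transport times.

**Lemma 3.** *Let $\mathbf w$ take the values $w_1,\dots,w_r\in\mathcal W$ with probabilities $\pi_1,\dots,\pi_r$. There are $w^k\in\mathcal W$, vanishing wherever all the $w_j$ do, such that $w^k\to\bar w$ weak-$*$ in $L^\infty$ and*
$$\|A_Kw^k+b\|_\Lambda^2\to\mathbb E\,\|A_K\mathbf w+b\|_\Lambda^2$$
*for every $K\in\mathcal K$ and every bounded signal $b$.*

*Proof:* Split $[0,1)$ into intervals of lengths $\pi_j$, and let $\iota_j$ be their 1-periodic indicator functions. Choose $\nu_k\to\infty$ with $\nu_k\tau_l\to0$ modulo 1 for all $l$, and put
$$w^k(t):=\sum_j\iota_j(\nu_kt)w_j(t).$$
For each $\sigma$ in Lemma 1, $\iota_j(\nu_k(t-\sigma))-\iota_j(\nu_kt)\to0$ in $L^2_{\rm loc}$. By summability,
$$A_Kw^k-\sum_j\iota_j(\nu_k\,\cdot)A_Kw_j\to0\quad\text{in }L^2_{\rm loc}.$$
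The functions $\iota_j(\nu_k\,\cdot)$ have disjoint supports, sum to one, and converge weak-$*$ to $\pi_j$. Both claims follow. ∎

## 4. Performance Analysis

This section gives two lower bounds. The first does not depend on the controller order.

**Theorem 1.** *Consider (1)-(2) with the controller $\dot\eta=f(\eta,y)$, $u=g(\eta,y)$, $\eta\in\mathbb R^N$. Suppose that $f$ and $g$ are $C^1$ and vanish at the origin, and that the linearization of the controller at the origin is stabilizing. Let $K:=\partial_yg(0,0)$. Then the supremum of $\|\partial_z\xi(t,\cdot)\|_0$ over solutions starting from rest with $|w|\le1$ is at least $\kappa(K)\ge\kappa^*$.*

*Proof:* By Lemma 2, $K\in\mathcal K$. Fix $w\in\mathcal W$ supported in $[-t_0,0]$, and apply Lemma 3 to the values $\pm w$ with equal probabilities. Start the system from rest at time $-t_0$ with input $w^k$. Since $w^k\to0$ weak-$*$, we have $v\to0$ uniformly on $[-t_0,0]$.

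On an interval of length $\min_l\tau_l$, the signal $y$ is determined by $v$ and by earlier values of $x$. Then $\eta$ solves an ODE, and $x$ is given explicitly by (4). By induction over finitely many such intervals, for large $k$ the solution exists and is Lipschitz on $[-t_0,0]$, and $(x,y,\eta,\dot\eta)\to0$ uniformly.

Differentiating the boundary condition gives, almost everywhere,
$$\dot x=\big(H+B_uK^k(t)\big)\Delta\dot x+\big(B_v+B_uK^k(t)D_v\big)B_ww^k+o(1).$$
Here $K^k(t):=\partial_yg(\eta(t),y(t))\to K$, and all limits are uniform. The same induction shows that $\dot x-T_KB_ww^k\to0$ in $L^\infty(-t_0,0)$. By Lemma 3, $\|\partial_z\xi(0,\cdot)\|_0\to\|A_Kw\|_\Lambda$. It remains to take the supremum over $w$. ∎

The second bound applies to every $\theta$. It needs the following assumption, which is used only in Theorem 2 and its consequences.

**A2** The matrix $B_w$ has full row rank, and there is $\delta>0$ such that no complex matrix $K$ satisfies both
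$$|B_v+B_uKD_v|\le\delta\qquad\text{and}\qquad\chi_K\ne0\ \text{ on }\mathbb C_\delta .$$

In words, no static gain comes close to both decoupling the disturbance and stabilizing the plant. We will show that a controller of order $N$ behaves like a complex static gain near some frequency of size $O(N)$. The next lemma locates that frequency.

**Lemma 4.** *There is an absolute constant $c$ with the following property. Given $r$ nonzero polynomials of degree at most $N$, where $N\ge1$, and given $\epsilon>0$, there is $\nu\in[0,crN/\epsilon]$ such that each of these polynomials $p$ satisfies*
$$p(\mathrm i\nu)\neq0,\qquad|p(\mathrm i\nu+\zeta)|\le|p(\mathrm i\nu)|\,e^{\epsilon|\zeta|}\quad\forall\,\zeta\in\mathbb C .\tag{9}$$

*Proof:* We use the classical weak-type estimate for Cauchy integrals (Garnett, 2007, Ch. III). If $\mu$ is a finite positive measure on $\mathbb R$ and $F(s)=\int(s-\mathrm it)^{-1}d\mu(t)$, then the set of real $\nu$ for which $|F|$ exceeds $\lambda$ somewhere in the cone $\mathrm i\nu+\{|\operatorname{Im}\zeta|\le\operatorname{Re}\zeta,\ \zeta\ne0\}$ has measure at most $c_0\mu(\mathbb R)/\lambda$.

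Obtain $\tilde p$ from $p$ by reflecting across the imaginary axis the zeros that lie in $\mathbb C_0$. Then $|\tilde p|=|p|$ on that axis. On $\mathbb C_0$, the function $\tilde p'/\tilde p$ is a Cauchy integral as above, where $\mu$ is the sum of the harmonic measures of the zeros of $\tilde p$. Its mass is at most $N$.

Take $\lambda=\epsilon/\sqrt2$. Some $\nu\in[0,2c_0rN/\lambda]$ avoids the $r$ exceptional sets. For this $\nu$ we have $|\tilde p'/\tilde p|\le\lambda$ on the cone, and hence $p(\mathrm i\nu)\neq0$.

Given $\zeta$, put $\zeta':=|\zeta|+\mathrm i\operatorname{Im}\zeta$. Then $\mathrm i\nu+\zeta'$ is in the cone and $|\zeta'|\le\sqrt2|\zeta|$. Comparing linear factors and then integrating $\tilde p'/\tilde p$ gives
$$|p(\mathrm i\nu+\zeta)|\le|\tilde p(\mathrm i\nu+\zeta')|\le|p(\mathrm i\nu)|e^{\lambda|\zeta'|}.\qquad∎$$

**Theorem 2.** *Suppose that A1 and A2 hold, and let $\theta\in[0,1]$. There is $c>0$ such that $\gamma_\theta^N\ge cN^{\theta-1}$ for all $N\ge1$.*

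*Proof:* We proceed in five steps.

*(i) A frequency-domain bound.* Let $f(z)=e^{\mathrm i\nu z}$. Integration by parts against H₁ functions gives $\|f\|_{-1}\le c/(1+|\nu|)$. Hölder's inequality gives $1=\|f\|_0^{1+\theta}\le\|f\|_\theta\|f\|_{-1}^\theta$. Hence $\|f\|_\theta\ge c(1+|\nu|)^\theta$.

Testing with sinusoidal disturbances therefore yields
$$|T_C(\mathrm i\nu)W(\mathrm i\nu)|\le c\,\gamma_\theta(C)(1+|\nu|)^{-\theta}.$$
Since $B_w$ has full row rank, $W(\mathrm i\nu)$ has a right inverse of norm $O(1+|\nu|)$. The maximum principle applied to $T_C(s)/(s+1)^{1-\theta}$ then gives
$$|T_C(s)|\le c\,\gamma_\theta(C)\,|s+1|^{1-\theta},\qquad s\in\mathbb C_0,\tag{10}$$
with $c$ independent of $C$.

*(ii) Choice of frequencies.* Let $0=\sigma_0<\sigma_1<\cdots$ be the distinct subset sums of $\tau_1,\dots,\tau_n$. For a controller of order at most $N$, expansion of (5) and Cramer's rule give
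$$\Pi(s)=\sum_jp_j(s)e^{-\sigma_js},\qquad\Pi(s)T_C(s)=\sum_jq_j(s)e^{-\sigma_js},$$
where the $p_j$ and the entries of the matrices $q_j$ are polynomials of degree at most $N$. We have $p_0(s)=\det(sI-R)$. By the Schur complement formula, whenever $p_0(s_0)\ne0$,
$$\chi_{C(s_0)}(s)=\sum_j\frac{p_j(s_0)}{p_0(s_0)}e^{-\sigma_js},\qquad B_v+B_uC(s_0)D_v=\frac{q_0(s_0)}{p_0(s_0)} .\tag{11}$$

Suppose that the theorem is false. Then there are stabilizing controllers $C_k$ of order at most $N_k$ with $e_k:=N_k^{1-\theta}\gamma_\theta(C_k)\to0$. We omit the index $k$ from $\Pi,p_j,q_j$, pass to subsequences freely, and ignore polynomials that vanish identically.

Apply Lemma 4 with $\epsilon_k:=\sqrt{e_k}+1/k$ to all the $p_j$ and all entries of the $q_j$. Their number is bounded independently of $k$. We obtain points $s_k=\mathrm i\nu_k$ with $|s_k|\le cN_k/\epsilon_k$ at which (9) holds. By Montel's and Liouville's theorems, each of these polynomials satisfies
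$$p(s_k+\zeta)/p(s_k)\to1\quad\text{locally uniformly in }\zeta .\tag{12}$$
By (10),
$$|T_{C_k}(s_k+\zeta)|\le c(1+|\zeta|)\,e_k/\epsilon_k\to0,\qquad\zeta\in\mathbb C_0 .\tag{13}$$

*(iii) The ratios $p_j(s_k)/p_0(s_k)$ are bounded.* Otherwise, we may assume that
$$\ell_k:=\log\max_j|p_j(s_k)/p_0(s_k)|\to\infty,\qquad \ell_k^{-1}\log|p_j(s_k)/p_0(s_k)|\to\beta_j\in[-\infty,1].$$
Here $\beta_0=0$ and $\max_j\beta_j=1$.

The functions $\zeta\mapsto\ell_k^{-1}\log|p_j(s_k+\ell_k\zeta)/p_j(s_k)|$ are subharmonic, vanish at $0$, and are at most $\epsilon_k|\zeta|$ by (9). The sub-mean-value inequality shows that they tend to zero in $L^1_{\rm loc}$, and hence almost everywhere along a subsequence.

Now let
$$h_k(\zeta):=\ell_k^{-1}\log\big|\Pi(s_k+\ell_k\zeta)/p_0(s_k)\big| .$$
Away from finitely many vertical lines, a single term of $\Pi$ dominates. Therefore
$$h_k(\zeta)\to h(\zeta):=\max_j(\beta_j-\sigma_j\operatorname{Re}\zeta)\quad\text{for almost every }\zeta\in\mathbb C_0 .$$
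The $h_k$ are harmonic on $\mathbb C_0$ because $C_k$ is stabilizing. They are locally uniformly bounded above by (9). By Harnack's principle, $h$ is harmonic on $\mathbb C_0$. However, $h$ vanishes for $\operatorname{Re}\zeta>1/\sigma_1$ and tends to $1$ as $\operatorname{Re}\zeta\to0$. This is impossible.

*(iv) The gains $C_k(s_k)$ are almost stabilizing.* By (iii), we may assume that $p_j(s_k)e^{-\sigma_js_k}/p_0(s_k)\to a_j$, with $a_0=1$. By (12),
$$\Pi(s_k+\zeta)/p_0(s_k)\to\chi(\zeta):=\sum_ja_je^{-\sigma_j\zeta}$$
locally uniformly. By Hurwitz's theorem $\chi$ has no zero in $\mathbb C_0$, so by Lemma 1 it is bounded away from zero on $\mathbb C_\delta$. By (11), $\chi_{C_k(s_k)}(s_k+\zeta)\to\chi(\zeta)$ uniformly on $\mathbb C_0$. Hence $\chi_{C_k(s_k)}$ has no zero in $\mathbb C_\delta$ for large $k$.

*(v) These gains almost decouple.* Let $m_k:=\max_j|q_j(s_k)|$, and suppose that $m_k\ge c|p_0(s_k)|$ along a subsequence. By (12), a further subsequence of $m_k^{-1}(\Pi T_{C_k})(s_k+\zeta)$ converges to an exponential sum whose coefficients are not all zero. By (iv) and (13), this sum vanishes on $\mathbb C_0$, which contradicts the linear independence of the exponentials.

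Thus $q_0(s_k)/p_0(s_k)\to0$. By (11) and (iv), the gain $C_k(s_k)$ violates A2 for large $k$. ∎

## 5. Boundary Control Design

We now construct ODE controllers that imitate a given $C\in\mathcal C$ at low frequencies and a given $K\in\mathcal K$ at high frequencies. The construction uses the internal model structure (Morari and Zafiriou, 1989) and the following approximation lemma.

**Lemma 5.** *Let $0<\alpha\le1/2$, and let $f\in\mathcal H$ be scalar with $\|f\|_{\infty,2\alpha}\le1$. For each integer $L\ge1$ there is a real rational function $r$ of degree at most $10L$ such that $\|r\|_{\infty,2\alpha}\le1$ and*
$$|f(s)-r(s)|\le c\,|s+1|/L\quad\text{on }\mathbb C_{-\alpha},$$
*where $c$ depends only on $\alpha$.*

*Proof:* Take the nodes $s_k=-\alpha+\mathrm ik\alpha$, $|k|<L$, with multiplicities $m_k=\lceil\log_2(L/(|k|+1))\rceil$. Since $L^L/L!\le e^L$, the multiplicities sum to at most $5L$.

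Nevanlinna–Pick interpolation (Garnett, 2007, Ch. I) provides a rational function $r$ of degree at most $5L$, bounded by one on $\mathbb C_{-2\alpha}$, that matches $f$ at these nodes with these multiplicities. Hence $|f-r|\le2|B|$, where
$$B(s)=\prod_k\Big(\frac{s-s_k}{s-s_k+2\alpha}\Big)^{m_k}.$$
Let $s=-\alpha+\mathrm i\nu$, and let $k$ be an integer nearest to $\nu/\alpha$. If $|k|<L$, the $k$th factor has modulus at most $2^{-m_k}\le(|k|+1)/L$. If $|k|\ge L$, then $|B|\le1\le(|k|+1)/L$. In both cases $|B(s)|\le c|s+1|/L$.

The maximum principle for $(f-r)/(s+1)$ extends this bound to $\mathbb C_{-\alpha}$. Finally, replace $r(s)$ by $\frac12\big(r(s)+\overline{r(\bar s)}\big)$. ∎

Consider the low-pass filters
$$\phi_j(s):=\frac{\omega_j}{s+\omega_j},\qquad\phi:=\frac1J\sum_{j=1}^J\phi_j,\qquad1\le\underline\omega\le\omega_j\le\bar\omega .$$
On $\mathbb C_{-1/2}$ they satisfy
$$|\phi|\le2\min\Big\{1,\frac{\bar\omega}{|s+1|}\Big\},\qquad|1-\phi|\le\min\Big\{1,\frac{2|s+1|}{\underline\omega}\Big\}.\tag{14}$$

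**Lemma 6.** *Given $C\in\mathcal C$ and $K\in\mathcal K$, there are constants $\alpha,c_1,c>0$, independent of $\phi$, with the following property. For each integer $L\ge c_1\bar\omega$, there is a stabilizing ODE controller $C'$ of order at most $cL+n_uJ$ such that*
$$\big|T_{C'}-\phi T_C-(1-\phi)T_K\big|\le\frac cL\min\{|s+1|,\bar\omega\}\quad\text{on }\mathbb C_{-\alpha}.\tag{15}$$

*Proof:* Let $Q$ be the parameter of $C$ in (8). Choose $\alpha\le1/2$ so that $Q$, $\Phi_K$ and $W$ are analytic and bounded on $\mathbb C_{-2\alpha}$. Apply Lemma 5 entrywise to $Q$ and $P_K$, obtaining $Q_L$ and $P_L$. Define $C'$ by
$$u=Ky+u',\qquad u'=\phi Q_L\,(y-P_Lu'),\tag{16}$$
with each block realized by a system whose eigenvalues lie outside $\mathbb C_{-2\alpha}$. Since $\phi$ is strictly proper, (16) has the form (3), and its order is as claimed.

Put $E:=(P_L-P_K)\phi Q_L$. By Lemma 5 and (14), on $\mathbb C_{-\alpha}$,
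$$|E|+|\phi Q_L-\phi Q|\le\frac cL\min\{|s+1|,\bar\omega\}.$$
Choose $c_1$ so that $|E|\le1/2$ whenever $L\ge c_1\bar\omega$. By block elimination, the function (5) for $C'$ is the product of $\chi_K$, $\det(I+E)$ and the characteristic polynomials of the blocks. Thus $C'$ is stabilizing.

The Youla parameter of $C'$ is $\phi Q_L(I+E)^{-1}$. By (8), the parameter $\phi Q$ yields the closed-loop map $\phi T_C+(1-\phi)T_K$. The last estimate now gives (15). ∎

We can now solve P1.

**Theorem 3.** *Suppose that A1 holds. Then*
$$\gamma_1^{\rm ode}=\inf_{C\in\mathcal C,\ K\in\mathcal K}\Gamma(C,K),\tag{17}$$
*where $C$ and $K$ vary independently. Consequently,*
$$\max\{\gamma_1^{\rm lti},\kappa^*\}\le\gamma_1^{\rm ode}\le\sqrt{(\gamma_1^{\rm lti})^2+(\kappa^*)^2}.\tag{18}$$
*In particular, $\gamma_1^{\rm ode}=\kappa^*$ if $\gamma_1^{\rm lti}=0$, and $\gamma_1^{\rm ode}=\gamma_1^{\rm lti}$ if $\kappa^*=0$.*

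*Proof:* Step (i) proves one inequality in (17), and steps (ii)-(iv) prove the other.

*(i) Lower bound.* Let $C$ be a stabilizing ODE controller with feedthrough $K$. By Lemma 2 and the Paley–Wiener theorem, $G_C-A_K$ is convolution with an integrable kernel. For $w^k$ as in Lemma 3, it follows that $(G_C-A_K)w^k\to(G_C-A_K)\bar w$ pointwise and boundedly. Therefore
$$\|G_Cw^k\|_\Lambda^2\to\mathbb E\,\|G_C\bar w+A_K(\mathbf w-\bar w)\|_\Lambda^2=\|G_C\bar w\|_\Lambda^2+\mathbb E\,\|A_K(\mathbf w-\bar w)\|_\Lambda^2 .$$
Hence $\gamma_1(C)\ge\Gamma(C,K)$.

*(ii) Reduction to filtered signals.* Now fix arbitrary $C\in\mathcal C$ and $K\in\mathcal K$. Fix $J$, and take $\omega_j=2^j\omega$ with $\omega\ge1$. Below, all constants are independent of $w$, $\omega$ and $J$.

Letting $L\to\infty$ in Lemma 6 and using (6), we obtain
$$\gamma_1^{\rm ode}\le\sup_{w\in\mathcal W}\big\|\big(\phi G_C+(1-\phi)G_K\big)w\big\|_\Lambda .$$
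By Lemma 2 and (14), replacing $G_K$ by $A_K$ changes the right-hand side by $O(1/\omega)$.

Fix $w\in\mathcal W$, and write $g:=G_Cw$ and $a:=A_Kw$. The signal $a$ is uniformly bounded by Lemma 1, and $g$ obeys (6). By convexity,
$$\|\phi g+(1-\phi)a\|_\Lambda^2\le\frac1J\sum_j\Big(\|\phi_jg\|_\Lambda^2+\|(1-\phi_j)a\|_\Lambda^2+2\langle\phi_jg,(1-\phi_j)a\rangle_\Lambda\Big).\tag{19}$$

*(iii) Squared terms.* Let $\mathbf w:=w(\cdot-\sigma)$, where $\sigma$ is exponentially distributed with rate $\omega_j$. Translation is continuous in the weighted norm of (6). Discretizing $\sigma$ therefore shows that the bracket in (7) is at most $\Gamma(C,K)^2$ for this $\mathbf w$ too.

Here $\bar w=\phi_jw$, so $G_C\bar w=\phi_jg$. Consider one component of $a$, still denoted by $a$, with its window $\mathcal I=[-\tau,0]$, and let $m:=\phi_ja$. The variance of the corresponding component of $A_K\mathbf w$ is $\phi_j(a^2)-m^2$. From $\dot m=\omega_j(a-m)$ and the analogous equation for $\phi_j(a^2)$,
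$$(a-m)^2=\phi_j(a^2)-m^2+\frac1{\omega_j}\frac{d}{dt}\big(\phi_j(a^2)-m^2\big).$$
The last term has integral $O(1/\omega)$ over $\mathcal I$, because $a$ is bounded. Summing over the components gives
$$\|\phi_jg\|_\Lambda^2+\|(1-\phi_j)a\|_\Lambda^2\le\Gamma(C,K)^2+O(1/\omega).\tag{20}$$

*(iv) Cross terms.* Again consider one component. Put $g^\circ:=g\,1_{[-\tau-1,0]}$ and $a^\circ:=a\,1_{\mathcal I}$. These have uniformly bounded norms in $L^2(\mathbb R)$.

By (6) and the Cauchy–Schwarz inequality, $|\phi_j(g-g^\circ)|\le c\sqrt{\omega_j}\,e^{-\omega_j}$ on $\mathcal I$. The difference $1_{\mathcal I}(1-\phi_j)a-(1-\phi_j)a^\circ$ vanishes for $t<-\tau$. It is bounded by $ce^{-\omega_j(t+\tau)}$ on $\mathcal I$ and by $ce^{-\omega_jt}$ for $t>0$. Thus
$$\int_{\mathcal I}(\phi_jg)\,\big((1-\phi_j)a\big)\,dt=\int_{\mathbb R}(\phi_jg^\circ)\,\big((1-\phi_j)a^\circ\big)\,dt+O(\omega^{-1/2}).$$
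Since the cutoff frequencies are dyadically spaced, for every real $\nu\ne0$,
$$\sum_j|\phi_j(\mathrm i\nu)|\,|1-\phi_j(\mathrm i\nu)|\le\sum_j\min\Big\{\frac{\omega_j}{|\nu|},\frac{|\nu|}{\omega_j}\Big\}\le4 .$$
By Plancherel's theorem, the cross terms contribute at most $c/J+O(\omega^{-1/2})$ to (19). Together with (20), this gives
$$(\gamma_1^{\rm ode})^2\le\Gamma(C,K)^2+c/J+O(\omega^{-1/2}).$$
Letting $\omega\to\infty$ and $J\to\infty$ proves (17).

*(v) Proof of (18).* Deterministic disturbances in (7) give $\Gamma(C,K)\ge\gamma_1(C)$. The choice $\mathbf w=\pm w$ with equal probabilities gives $\Gamma(C,K)\ge\kappa(K)$. A variance is at most the second moment, so $\Gamma(C,K)^2\le\gamma_1(C)^2+\kappa(K)^2$. Taking infima completes the proof. ∎

**Remark 2.** If $B_vB_w=0$ and $D_vB_w=0$, the disturbance is filtered twice before it acts. Then $A_K=0$ and there is no gap. A gap thus requires a filter channel of relative degree one.

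The following result, combined with Theorem 2, answers P2.

**Theorem 4.** *Suppose that A1 holds. For every $C\in\mathcal C$ there is $c>0$ such that*
$$\gamma_\theta^N\le\gamma_\theta(C)+cN^{\theta-1}\qquad\forall\,N\ge1,\ \theta\in[0,1].$$
*In particular, $\gamma_\theta^{\rm ode}=\gamma_\theta^{\rm lti}$ for $\theta<1$. If A2 also holds and some $C\in\mathcal C$ has $T_C=0$, then for each $\theta\in[0,1]$ the ratio $\gamma_\theta^N/N^{\theta-1}$ stays between two positive constants.*

*Proof:* Fix $K\in\mathcal K$. For large $N$, apply Lemma 6 with $J=1$, with $L$ proportional to $N$, and with $\omega_1=L/c_1$. By (14) and (15), this gives a stabilizing controller $C'$ of order at most $N$ with
$$|T_{C'}-T_C|\le c\min\{1,|s+1|/N\}\quad\text{on }\mathbb C_{-\alpha}.$$
Since $|W|\le c/|s+1|$, it follows that
$$\|(T_{C'}-T_C)W\|_{\infty,\alpha}\le c/N,\qquad\|s(T_{C'}-T_C)W\|_{\infty,\alpha}\le c .$$
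By (6), for every $w\in\mathcal W$ the two PDE states differ by at most $c/N$ in L₂ and by at most $c$ in H₁. By interpolation, they differ by at most $cN^{\theta-1}$ in H$_\theta$.

For the finitely many remaining $N$, use the static gain $K$ and enlarge $c$. The last claim follows from Theorem 2. ∎

## 6. Illustrative Examples

The first example separates static, ODE and infinite-dimensional controllers. The second evaluates the floor for the design example of Carvalho et al. (2026).

### 6.1 Common-Mode Sensor Noise

Consider two unstable transport loops that are fully actuated and whose sensors share one noise source:
$$H=aI_2,\quad B_u=I_2,\quad B_v=0,\quad D_v=d:=\begin{bmatrix}1\\1\end{bmatrix},\quad M=-m,\quad B_w=1 .$$
Here $a>1$, $m>0$, and $\tau_1/\tau_2$ is irrational. We show that
$$\gamma_1^{\rm lti}=0,\qquad\gamma_1^{\rm ode}=a\sqrt{\tau_1^2+\tau_2^2},\qquad\inf_{K\in\mathcal K}\gamma_1(K)\ge\frac{a+1}{2m},\tag{21}$$
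and that $\gamma_\theta^N$ is of exact order $N^{\theta-1}$. For small $m$, controller dynamics therefore help by an arbitrarily large factor, yet ODE controllers remain a fixed distance from perfect rejection.

Write $F:=aI+K$ and $Z:=\operatorname{diag}(z_1,z_2)$. We use the Hale–Silkowski criterion in the following form, valid for complex $K$:

$$\chi_K\ne0\text{ on }\mathbb C_\beta\quad\Longrightarrow\quad\rho(FZ)<1\ \text{ whenever }|z_l|<e^{-\tau_l\beta},\ l=1,2,\tag{22}$$

where $\rho$ is the spectral radius. Indeed, by Kronecker's theorem and Lemma 1, $\det(I-FZ)\neq0$ on each torus $|z_l|=e^{-\tau_l\beta'}$ with $\beta'>\beta$. These tori are invariant under scalar rotations, so $\rho(FZ)\ne1$ on them. By continuity from $\beta'=\infty$, we have $\rho(FZ)<1$ there. The maximum principle for the spectral radius gives (22).

*(i) Exact rejection.* The gain $K_0=-aI$ gives $F=0$, so A1 holds. Moreover,
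$$T_{K_0}=-ad,\qquad Y_{K_0}=\begin{bmatrix}1-ae^{-\tau_1s}\\1-ae^{-\tau_2s}\end{bmatrix}.$$
The $l$th entry of $Y_{K_0}$ has modulus at least $|1-ae^{-\tau_l\operatorname{Re}s}|$. These two lower bounds vanish on different vertical lines, so $|Y_{K_0}|$ is bounded away from zero on $\mathbb C_{-1}$.

Carleson's corona theorem (Garnett, 2007, Ch. VIII) then gives a bounded analytic row $X$ on $\mathbb C_{-1}$ with $XY_{K_0}=1$. After symmetrization, $X\in\mathcal H$. The choice $Q=adX$ in (8) yields $T_C=0$. This controller uses the exact transport times, and no robustness is claimed for it.

*(ii) The floor.* Directly from the definition, $\kappa(K_0)^2=a^2(\tau_1^2+\tau_2^2)$. Now take any $K\in\mathcal K$. By (22),
$$(I-FZ)^{-1}(F-aI)d=\sum_{k\in\mathbb N^2}t_kz_1^{k_1}z_2^{k_2}$$
with summable coefficients. Setting $Z=\Delta$ gives $T_K$. Setting $Z=a^{-1}I$ gives
$$\sum_kt_ka^{-k_1-k_2}=-ad .\tag{23}$$

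Take a stationary $\pm1$ telegraph process with correlation $a^{-|h|}$. Restrict it to $[0,P)$, extend it periodically, and shift it by an independent uniform amount. The resulting stationary process $b$ has a continuous $P$-periodic correlation $r_P$, and $r_P(h)\to a^{-|h|}$ as $P\to\infty$.

Put $w(t):=b(\nu t)$. By Kronecker's theorem, we can let $\nu\tau_1$ and $\nu\tau_2$ both tend to $1$ modulo $P$. Then
$$\mathbb E\big[w(t)(T_Kw)(t)\big]=\sum_kt_k\,r_P\big(\nu(k_1\tau_1+k_2\tau_2)\big)\to\sum_kt_k\,r_P(k_1+k_2).$$
As $P\to\infty$, the last sum tends to $-ad$ by (23). The Cauchy–Schwarz inequality gives $\mathbb E\,(T_Kw)_l(t)^2\ge a^2-o(1)$ for both $l$, uniformly in $t$. Hence $\kappa(K)\ge\kappa(K_0)$. Theorem 3 now gives the second identity in (21).

*(iii) Static gains.* For $K\in\mathcal K$, the vector $g:=T_K(0)+d$ satisfies $Fg=g+(a-1)d$, so $g\ne0$. If $|(Fg)_l|\ge|g_l|$ held for both $l$, there would be $Z$ with $|z_l|\le1$ and $ZFg=g$. This contradicts (22).

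Thus $|g_l+a-1|<|g_l|$ for some $l$, which means that $(T_K(0))_l<-(a+1)/2$. The constant disturbance $w=1$ gives the last claim in (21).

*(iv) Assumption A2.* If A2 failed, there would be complex matrices $F_k$ with $F_kd\to ad$ for which the hypothesis of (22) holds with $\beta_k\to0$. Taking $z_1=0$ or $z_2=0$ in (22) bounds their diagonal entries. Since $F_kd$ is bounded, all their entries are bounded. A limit point would have spectral radius at most one and the eigenvalue $a>1$, which is impossible. So A2 holds, and Theorem 4 gives the stated order.

### 6.2 The Design Example of Carvalho et al.

The data are
$$\Lambda=6I_2,\quad H=\begin{bmatrix}0&1\\-1.1&0\end{bmatrix},\quad B_u=B_w=I_2,\quad B_v=D_v=0.1I_2,\quad M=-12I_2 .$$
Put $F:=H+K$ and $E:=H-I$. The singular values of $E$ are $1.5$ and $1.4$. A gain $K$ is stabilizing exactly when $\rho(F)<1$, and
$$T_K=0.1\,(I-Fe^{-s/6})^{-1}(F-E).$$

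Choose a unit vector $e$ with $|Ee|=1.5$, and let $w=E^{-k}e$ on $(-(k+1)/6,-k/6]$ for $k\ge0$. Then $w\in\mathcal W$. On $(-1/6,0]$ the response telescopes:
$$T_Kw=0.1\sum_{k\ge0}F^k(F-E)E^{-k}e=-0.1Ee .$$
Hence $\kappa(K)\ge0.15/6$ for every $K\in\mathcal K$, with equality at $F=0$. Therefore
$$\kappa^*=\tfrac1{40},\qquad\text{attained at }K=-H .$$
No controller covered by Theorem 1, whatever its order, can guarantee a bound below $1/40$ on $\|\partial_z\xi\|_0$. The feedthrough that Carvalho et al. (2026) obtained numerically agrees with the minimizer $-H$ to within $0.007$ in every entry.

## 7. Concluding Remarks

For transport equations with filtered boundary disturbances, we determined the best H₁ bound achievable by linear ODE controllers of unrestricted order. The controller state can reproduce any achievable low-frequency response, but the high-frequency response remains that of a static gain. This can leave a strict gap to infinite-dimensional controllers. The gap disappears in every norm H$_\theta$ with $\theta<1$, at a rate that is sharp under A2 when exact rejection is possible.

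Formula (17) is variational, and we do not provide an algorithm for evaluating it in general. The order bound of Theorem 2 requires an obstruction for complex gains, and we have not shown that $\kappa^*>0$ alone suffices. Time-varying controllers and in-domain couplings are not covered.
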